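# Slow Self-Adaptation as Simulated Annealing: A Sharp Threshold for Small-Population Evolution Strategies on Separable Multimodal Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The $(\mu/\mu_I,\lambda)$-ES (Evolution Strategy) with log-normal self-adaptation is analyzed rigorously on $f(\mathbf y)=\sum_{i=1}^N h(y_i)$ as $N\to\infty$. Here $h$ is a smoothly perturbed parabola with nondegenerate critical points, a unique global minimizer, and equal curvature at minima of equal value. This includes the Rastrigin function with generic parameters. The parent number may be constant or grow up to $N^{1/2-\epsilon_0}$, and $\lambda/\mu\ge2$ is bounded. The run starts in a bounded box with gradient norm of order $\sqrt N$ and mutation strength of order $\mu/\sqrt N$. For a learning parameter $\tau=N^{-\beta/2}$ with $\beta>1$, the ES is shown to perform simulated annealing. An explicit barrier ratio $\Gamma$ of $h$ decides the outcome, with high probability and independently of the population size. If $\beta>\Gamma$, the global optimum is located to any polynomial accuracy in $O(N^\beta\ln N)$ evaluations. If $\beta<\Gamma$, the run freezes at the fitness $N^{(\Gamma-\beta)/(\Gamma-1)+o(1)}$.**

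*Index Terms*—**Evolution Strategy, Self-Adaptation, Rastrigin Function, Simulated Annealing, Global Convergence**

## I. INTRODUCTION

The success of Evolution Strategies on highly multimodal functions is usually attributed to large populations [1]. On the Rastrigin function, approximate models lead to population sizes of order $\sqrt N\ln N$ [2], see also [3]. Omeradzic and Beyer [4] studied the second control of the self-adaptive ES, the learning parameter $\tau$. They found that lowering $\tau$ raises the success rate at the cost of efficiency, and they concluded that a minimal population size is needed for global convergence. They left open what happens on other multimodal functions.

This paper determines how far slow adaptation can replace a large population. The setting is a class of separable perturbed quadratics, populations below $N^{1/2-\epsilon_0}$, a standard initialization, and $\tau^2=N^{-\beta}$ with $\beta>1$. In this setting the population size turns out not to affect the threshold for success. Each component of the parent behaves like a Langevin diffusion at a temperature proportional to $\sigma\|\nabla f\|/\mu$, and self-adaptation lowers this temperature geometrically. Above a sharp threshold for $\beta$, even the $(1,2)$-ES finds the global optimum in polynomial time. Below it, all these populations fail.

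Rigorous linear convergence of non-elitist ES is known on scaling-invariant functions [5], [6] and locally near nondegenerate minima [7]. The global results of [8], [9] concern other algorithms without mutative self-adaptation. The drift of $\sigma$ in Lemma 1 is a rigorous counterpart of the self-adaptation response (SAR) derived in [10] and [4].

Several ideas come from the theory of annealing, whose analogy with evolutionary algorithms is old [11]. Langevin limits of high-dimensional Metropolis chains were obtained in [12], [13]. The exponent $1/(\Gamma-1)$ is the classical error exponent of slow cooling [14], [15]. Langevin and annealed gradient methods on separable landscapes were recently studied in [16], [17]. In those works the temperature is prescribed. The ES has no temperature parameter and no acceptance rule, so its temperature and cooling schedule must be derived from ranking and recombination.

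The main theorem is stated in Sec. II. One generation is analyzed in Sec. III and the steady state in Sec. IV. The cooling law follows in Sec. V and the threshold in Sec. VI. Sec. VII concludes.

## II. TEST FUNCTIONS AND EVOLUTION STRATEGY

The function to be minimized is $f(\mathbf y)=\sum_{i=1}^Nh(y_i)$, where $h$ satisfies the following conditions.

- **(H1)** $h$ is smooth, and the first four derivatives of $h(x)-x^2$ are bounded.
- **(H2)** All critical points are nondegenerate. Local minimizers of equal value have equal $h''$.
- **(H3)** The global minimizer is unique, say $0$ with $h(0)=0$, and there is another local minimizer.

The local minima need not improve towards $0$, so deceptive landscapes are allowed. The *well* of a local minimizer is the interval between the adjacent local maxima. Let $M_m(x)$ be the maximum of $h$ between $m$ and $x$, and let $M=M_0$. The *barrier ratio* is
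$$\Gamma:=\max_{x\ne0}M(x)/h(x)>1 .\tag{1}$$

The ES is Algorithm 1 of [4]. Given $(\mathbf y,\sigma)$, it draws $\lambda$ offspring
$$\tilde\sigma_l=\sigma e^{\tau\zeta_l},\qquad \tilde{\mathbf y}_l=\mathbf y+\tilde\sigma_l\mathbf z_l ,$$
with independent standard normal $\zeta_l\in\mathbb R$ and $\mathbf z_l\in\mathbb R^N$. The new $\mathbf y$ and $\sigma$ are the arithmetic means over the $\mu$ best offspring.

Fix $\beta>1$, $\epsilon_0\in(0,1/2)$, $R_0\ge2$ and $K>1$. It is assumed that
$$\tau^2=N^{-\beta},\qquad \mu\le N^{1/2-\epsilon_0},\qquad 2\mu\le\lambda\le R_0\mu,\tag{2}$$
$$\|\mathbf y^{(0)}\|_\infty\le R_0,\qquad \|\nabla f(\mathbf y^{(0)})\|\ge\frac{\sqrt N}{R_0},\qquad \frac1{R_0}\le\frac{\sigma^{(0)}\sqrt N}{\mu}\le R_0 .\tag{3}$$
For these populations, the initialization in [4, Sec. VI] is of the form (3). The run terminates when $\sigma\le\sigma_{\rm stop}:=N^{-K}$.

Let $\xi_{1;\lambda}\le\dots\le\xi_{\lambda;\lambda}$ be standard normal order statistics. Define
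$$\bar c=-\frac1\mu\sum_{m\le\mu}\mathrm E\,\xi_{m;\lambda},\quad \bar e=\frac1\mu\sum_{m\le\mu}\mathrm E\,\xi_{m;\lambda}^2-1,\quad k_0=\bar e+\frac12-\frac1{2\mu},\quad \kappa=2\bar c^2-\frac{k_0}\mu .$$
These numbers are bounded, with $\bar c\ge1/\sqrt\pi$ and $\kappa\ge1/10$ (Appendix B). "With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$.

**Theorem 1.** *Assume (H1)–(H3), (2) and (3). The following holds w.h.p.*

*(a) The run terminates after $(1+o(1))\ln(\sigma^{(0)}/\sigma_{\rm stop})/(\mu\kappa\tau^2)$ generations. The number of evaluations is of order $N^\beta\ln N$.*

*(b) If $\beta>\Gamma$, all components of the final parent lie in the well of $0$, and its fitness is $O(N^{2-2K})$.*

*(c) If $\beta<\Gamma$, the final fitness and the number of components outside that well are both $N^{(\Gamma-\beta)/(\Gamma-1)+o(1)}$. No earlier parent is better by more than a factor $N^{o(1)}$.*

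The ES is invariant under rotations and translations, so the theorem also holds for rotated and shifted copies of $f$, with (3) read in the original coordinates.

**Corollary 1.** *Let $h(x)=x^2+A(1-\cos\alpha x)$ be multimodal with nondegenerate critical points, which excludes only a discrete set of values of $A\alpha^2$. Then Theorem 1 applies, and $\Gamma$ is the value of $h$ at its first positive local maximum divided by the value at its first positive local minimum.*

For $\alpha=2\pi$ one obtains $\Gamma\approx2.38$ at $A=1$ and $\Gamma\approx20.35$ at $A=10$. The corollary is proved in Appendix B.

## III. DEFINITIONS AND PRELIMINARY RESULTS

### A. Scaled Variables

By passing to subsequences, one may assume that $(\mu,\lambda)$ is constant or that $\mu\to\infty$. Set
$$L=\ln N,\qquad \varepsilon_N=\mu/\sqrt N,\qquad \eta=\mu/N,\qquad S=N^{\beta-1}.$$
One generation takes time $\eta$, and time integrals denote sums over generations. Positive constants $c,C$ may change from line to line, and $\tilde O$ hides powers of $L$. An event is *negligible* if its probability is smaller than every power of $1/N$.

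Write $\langle\phi\rangle=N^{-1}\sum_i\phi(y_i)$ and define
$$s=\frac\sigma{\varepsilon_N},\quad \gamma=\langle h'^2\rangle^{1/2},\quad a=\langle h''\rangle,\quad r=\frac{\bar cs}\gamma,\quad T=\frac{s^2}{2r}=\frac{\sigma\|\nabla f\|}{2\bar c\mu}.$$
The Langevin generator at temperature $T$ and speed $r$ is
$$\mathcal L\phi=r(-h'\phi'+T\phi'').$$

Let $d(x)$ be the distance from $x$ to the set of local minimizers. A state is *regular* if
$$\sigma>\sigma_{\rm stop},\qquad s\le L,\qquad \gamma\ge sL^{-2},\qquad \max_id(y_i)\le sL^{10}.\tag{4}$$
In a regular state $|h'(y_i)|=\tilde O(s)$ and $cL^{-10}\le r\le CL^2$. The initial state is regular. The process is stopped at its first irregular state, or at time $SL^2$. Sec. V shows that w.h.p. it is stopped only by termination.

### B. Local Performance Measures

Below, $\Delta$ denotes the change in one generation, and expectations of such changes are conditional on the past.

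**Lemma 1.** *From a regular state, outside a negligible event, $\|\Delta\mathbf y\|_\infty\le s\sqrt\eta L^3$ and $|\Delta\ln s|\le\tau L$. With $b:=k_0/\mu-ra$,*
$$\mathrm E\,\Delta y_i=\eta\big(-rh'(y_i)+\tilde O(\varepsilon_Ns)\big),\qquad \mathrm E(\Delta y_i)^2=\eta s^2\big(1+\tilde O(\varepsilon_N)\big),\tag{5}$$
$$\mathrm E\,\Delta\ln s=\frac\eta S\big(b+o(1)\big),\qquad \mathrm E(\Delta\ln s)^2=\frac\eta S\big(\mu^{-2}+o(1)\big).\tag{6}$$

The proof is in Appendix A. A generation that violates the step bounds is discarded, and the process is then stopped. This does not affect (5) and (6). Taylor's formula now gives
$$\mathrm E\,\Delta\phi(y_i)=\eta\big(\mathcal L\phi(y_i)+\tilde O(\varepsilon_N)[\phi](y_i)\big),\tag{7}$$
where
$$[\phi](x):=\sup_{|x'-x|\le sN^{-1/5}}\sum_{k=1}^3s^k|\phi^{(k)}(x')| .$$

By (6) and Azuma's inequality, outside a negligible event,
$$|\ln s(t')-\ln s(t)|\le L^3\sqrt{(t'-t)/S}\quad\text{whenever }0\le t'-t\le S.\tag{8}$$
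The process is also stopped if (8) fails. An interval of length $S':=S/L^8$ is called a *block*. On a block $s$ is constant up to a factor $1+O(1/L)$, and a run contains at most $L^{10}$ disjoint blocks.

### C. Component Aggregation

Fix $0<\nu<\min(\epsilon_0,1/4)$.

**Lemma 2.** *Let $t_0$ be a stopping time. In each later generation let $\phi_1,\dots,\phi_N$ be smooth functions determined by the past. Assume $B_i:=[\phi_i](y_i)\le\bar B$, where $\bar B$ is known at time $t_0$. Outside a negligible event, for all $t\ge t_0$,*
$$\Big|\sum_{[t_0,t)}\sum_i\Delta\phi_i(y_i)-\int_{t_0}^t\sum_i\mathcal L\phi_i(y_i)\Big|\le N^{-\nu}\int_{t_0}^t\sum_iB_i+N^{2\nu}\bar B .$$

The proof is in Appendix A. For a fixed $\phi$, apply the lemma on all intervals of length at most one. Then $\langle\phi\rangle$ obeys
$$\tfrac{d}{dt}\langle\phi\rangle=\langle\mathcal L\phi\rangle\tag{9}$$
up to a forcing term and a uniform error, both of size $O(N^{-\nu}\bar B)$. Differential equations below are meant in this sense. By (4), one may take $\bar B=\tilde O(s)$ for any fixed $\phi$ with polynomially growing derivatives. If $\phi'$ vanishes at all local minimizers, one may take $\bar B=\tilde O(s^2)$.

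## IV. DYNAMICS AND STEADY STATE

### A. A Priori Bounds

**Lemma 3.** *W.h.p. the following holds up to and including the time of stopping.*

*(a) $\langle x^2\rangle^{1/2}=s/(2\bar c)+O(1)$, $\gamma=s/\bar c+O(1)$, and $\gamma\ge cs$. In particular $r\le C$.*

*(b) $\max_id(y_i)^2\le CL\max T$, where $\max T$ is taken over the preceding $L^{40}$ time units.*

*(c) For fixed $p\ge2$, one has $\langle d^{2p}\rangle\le C_ps^{p-1}$ whenever $s\le1$ and $t\ge L^{50}$.*

*Proof.* (a) Let $v=\langle x^2\rangle$. By (H1), $\gamma=2\sqrt v+O(1)$ and $\langle xh'\rangle=\gamma^2/2+O(\gamma)$. Hence (9) reads
$$\dot v=-2\bar cs\big(\sqrt v-s/(2\bar c)+O(1)\big).$$
Since $s$ varies slowly, $\sqrt v$ cannot leave a band of constant width around $s/(2\bar c)$.

Nondegeneracy gives $h''^2\ge c-C|h'|$, so
$$\tfrac d{dt}\gamma^2=-2r\langle h''h'^2\rangle+s^2\langle h''^2+h'h'''\rangle\ge-Cs\gamma+s^2(c-C\gamma).$$
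This is at least $cs^2/2$ when $\gamma$ is below a small multiple of $\min(s,1)$. Thus $\gamma\ge c\min(s,1)$ persists. Together with $\gamma\ge s/\bar c-C$, this proves (a).

(b) Choose a smooth $q$ that vanishes at every local minimizer of $h$ and equals $x^2$ for large $|x|$. Let it have the same critical points as $h$, all nondegenerate and of the same type. Then $q\asymp d^2$, $q'^2\le Cq$ and $q'^2\le Ch'q'$. Near the maxima $q''\le-c$, and elsewhere $h'q'\ge cq$. Therefore, for some $C_0$,
$$-\tfrac12h'q'+Tq''\le-c\max\{T,\min(T,1)q\}\quad\text{if }q\ge C_0T.\tag{10}$$

Consider an interval of length $L^{40}$ and a number $\bar T$ with $s^2L^{-3}\le\bar T\le s^2L^{11}$ at its start. Put $V=\exp(q/(C_1\bar T))$ with $C_1$ large. While $T\le\bar T$,
$$\mathcal LV\le\frac{rV}{C_1\bar T}\big(-\tfrac12h'q'+Tq''\big)\le\frac{s^2}{\bar T}(C-cV),\qquad [V]=\tilde O(V).$$
Initially $\ln V\le CL^{23}$, and the contraction rate is at least $cL^{-11}$. By (7), the expectation of $V(y_i)$ at the end, restricted to runs with $T\le\bar T$, is at most $C$. Hence, given the past,
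$$\Pr\big(T\le\bar T\text{ on the interval},\ d(y_i)>\delta\text{ at its end}\big)\le Ce^{-c\delta^2/\bar T}.\tag{11}$$
For shorter intervals starting at time $0$, one already has $V\le C$ initially. A union bound over times, components and dyadic $\bar T$ proves (b).

(c) For $s\le L^{-21}$ this follows from (4). Otherwise use $T\le Cs$, which follows from (a). By (10),
$$\mathcal Lq^p=rpq^{p-1}\big(-h'q'+Tq''+(p-1)Tq'^2/q\big)\le s^2(C_pT^{p-1}-cq^p).$$
Apply (9) over the preceding $L^{50}$ time units. ∎

Since $T\le Cs^2L^{10}$, parts (a) and (b) show that w.h.p. the last two conditions in (4) never fail.

### B. Steady State

The drift $b$ depends on the landscape only through $ra$. The next lemma shows that this product does not depend on $h$ when $s$ is very small or very large.

**Lemma 4.** *W.h.p. the following holds.*

*(a) If $s\le1$ and $t\ge2L^{50}$, then $ra=2\bar c^2+O(s^{1/4}+L^{-2})$.*

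*(b) On each unit interval starting with $s\ge1$, one has $\int ra=2\bar c^2+O(1/s)$.*

*(c) Given $0<s_0<s_1$, there is a constant $t_*$ such that $\int ra\ge1$ on each interval of length $t_*$ starting with $s\in[s_0,s_1]$.*

*Proof.* (a) Since $ra$ is bounded, one may assume that $s$ is small. Put $\rho=\max(s,L^{-10})$, so that $c\rho\le r\le C$. For each local minimizer $m$, take a smooth cutoff $\chi_m$ that equals one near $m$ and is supported in its well. Let
$$a_m=h''(m),\qquad p_m=\langle\chi_m\rangle,\qquad U_m=\langle(x-m)^2\chi_m\rangle .$$
By Lemma 3(c), components with $d>s^{1/4}$ contribute less than any fixed power of $s$ to the averages involved. Thus $\dot p_m=O(\rho^{10})$ and
$$\dot U_m=-2ra_m\big(1+O(s^{1/4})\big)U_m+s^2p_m+O(s^2\rho^{10}),$$
$$\gamma^2=\big(1+O(s^{1/4})\big)\sum_ma_m^2U_m+O(s^{12}),\qquad a=\sum_ma_mp_m+O(s^{1/4}).$$

Over the preceding $\rho^{-3}$ time units the $p_m$ change by $O(\rho^7)$. Suppose that $r_1\le r\le r_2$ on a subinterval of length $\rho^{-2}$. The initial values $U_m\le Cs^2/\rho^2$ are damped by $e^{-c/\rho}$. At the end of the subinterval, $\gamma^2$ therefore lies between $s^2a/(2r_2)$ and $s^2a/(2r_1)$, up to factors $1+O(\rho^{1/4})$.

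With $r_*=2\bar c^2/a$, this places $r=\bar cs/\gamma$ between $\sqrt{r_1r_*}$ and $\sqrt{r_2r_*}$, up to such factors. Each further delay of $\rho^{-2}$ thus halves the bound on $|\ln(r/r_*)|$ and adds $O(\rho^{1/4})$. After $\lfloor1/\rho\rfloor$ rounds, (a) follows.

(b) Lemma 3(a) gives $\langle h\rangle=s^2/(4\bar c^2)+O(s)$, $r=\bar c^2+O(1/s)$ and $r\gamma^2=s^2+O(s)$. Integrating $\frac d{dt}\langle h\rangle=-r\gamma^2+s^2a/2$ yields $\int a=2+O(1/s)$.

Part (c) is an entropy estimate and is proved in Appendix B. ∎

## V. SELF-ADAPTATION AS A COOLING SCHEDULE

**Lemma 5.** *For every stopping time $t_0$, uniformly in $Y\ge1$,*
$$\Pr\Big(\sup_{t\ge t_0}\frac{s(t)}{s(t_0)}e^{c(t-t_0)/S}>Y\Big)\le CY^{-c}+o(1).$$

*Proof.* Work on the event of Lemmas 3 and 4, where $b$ is bounded. Choose $s_0,s_1$ such that $b\le-\kappa/2$ for $s\le s_0$ and $t\ge2L^{50}$, and on average over unit intervals for $s\ge s_1$. Put $X=\ln s$.

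If $\mu\to\infty$, take $\Phi(X)=e^X$. Then $k_0/\mu\to0$, so by Lemma 4(c) the average of $b$ is also negative for $s\in[s_0,s_1]$.

If $\mu$ is constant, take a smooth $\omega\le\kappa\mu^2/2$, with equality outside a compact set. Require $\omega\le-2\mu^2(\sup|b|+1)$ on a neighborhood of $[\ln s_0,\ln s_1]$. Define $\Phi$ by $\Phi'(X)=\exp\int_0^X\omega$ and $\Phi(-\infty)=0$. Then $\Phi\asymp\Phi'\asymp e^{\kappa\mu^2X/2}$.

In both cases (6) gives
$$\ln\frac{\mathrm E\,\Phi(X+\Delta X)}{\Phi(X)}=\frac\eta S\Big(\frac{b\Phi'+\Phi''/(2\mu^2)}{\Phi}+o(1)\Big).$$
By construction and (8), the bracket has average at most $-c$ on all intervals of a fixed length after time $2L^{50}=o(S)$. Hence the product of these ratios from $t_0$ to $t$ is at most $2e^{-c(t-t_0)/S}$. Dividing $\Phi(X)$ by this product gives a positive martingale, and its maximal inequality proves the lemma. ∎

With $t_0=0$, the lemma shows that w.h.p. $s$ stays below $L$ and the run terminates by time $O(SL)$.

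Let $t_1$ be the first time with $s\le L^{-1/4}$. W.h.p. $t_1=O(S\ln L)$, and $s\le L^{-1/8}$ afterwards. From $t_1$ on, Lemma 4(a) gives
$$r\asymp1,\qquad T=(1+o(1))\frac{s^2a}{4\bar c^2}\asymp s^2,\qquad b=-\kappa+o(1).\tag{12}$$
Thus $\ln\sigma$ has drift $-(1+o(1))\mu\kappa\tau^2$ per generation, whatever the landscape. Its martingale part has variance $O(L)$ over the run, while $\ln(\sigma^{(0)}/\sigma_{\rm stop})\asymp L$. **This proves Theorem 1(a).**

Fix a small $\theta>0$, and let $t_2$ be the first time after $t_1$ with $T\le\theta/L$. By Lemma 5 and (12), with probability at least $1-C\theta^c-o(1)$, one has $T\le\sqrt\theta/L$ from time $t_2-4S'$ on.

By Lemma 3(b), all components then stay within $C\theta^{1/4}$ of local minimizers from time $t_2-3S'$ on. No component changes its well any more, and the run is called *frozen*. If $n_w$ components are outside the well of $0$, then
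$$f(\mathbf y)\asymp n_w+Ns^2,\qquad\text{with }Ns^2\le N^{2-2K}\text{ at termination}.$$
Before $t_2$ one has $f(\mathbf y)\ge cN\gamma^2\ge cNT\ge c\theta N/L$. Since $\theta$ is arbitrary, it remains to estimate $n_w$ for fixed $\theta$.

## VI. BARRIER CROSSING AND THE $\tau$-THRESHOLD

This section concerns times in $[t_1,t_2]$, where $\theta/(2L)\le T\le L^{-1/5}$. For fixed $\epsilon>0$, the factor $e^{\epsilon/T}$ then exceeds every power of $L$. By Lemma 3(c), for each fixed $\delta>0$, at most a fraction $L^{-30}$ of the components has $d\ge\delta/2$.

### A. Test Functions

Let $m$ be a local minimizer. Call a smooth $W$ with compactly supported derivative *admissible* for $m$ if
$$\operatorname{sgn}(x-m)\,(h'-W')\ge c\quad\text{for }|x-m|\ge\delta .$$
A function with this property on a compact interval around $m$ has an admissible extension. Fix a large compact interval $\mathcal K$ that contains all critical points and all bounded sublevel sets used below.

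Let $\chi$ be a smooth cutoff that vanishes for $|x-m|\le\delta$ and equals one for $|x-m|\ge2\delta$. For a reference temperature $T_0$ in the above range, set
$$w=e^{W/T_0},\qquad V(x)=\Big|\int_m^x\chi w\Big| .$$
For $x>m$ one computes $\mathcal LV=rw\big(\chi\,(W'T/T_0-h')+T\chi'\big)$, and symmetrically for $x<m$. Hence there is $\epsilon_1>0$, depending on $W$, such that for $|T/T_0-1|\le\epsilon_1$,
$$\overline{\mathcal L}V:=\mathcal LV+N^{-\nu}[V]\le\begin{cases}-cw,&|x-m|\ge2\delta,\\ Cw,&|x-m|<2\delta.\end{cases}\tag{13}$$
Moreover $[V]=\tilde O(w)$, and $V\ge cT_0w$ for $|x-m|\ge3\delta$.

### B. Stabilization of the Temperature

By (12), the temperature depends on how the components are distributed over the wells. This feedback has to be controlled first.

**Lemma 6.** *For each fixed $\delta>0$, w.h.p. all but $o(N)$ components lie within $\delta$ of $0$ at all times in $[t_1+S',t_2]$. In particular, $T$ is constant up to a factor $1+o(1)$ on each block in this range.*

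*Proof.* Let $\ell$ be the value of a local minimum. Call a local minimizer *low* if its value is at most $\ell$, and *high* otherwise. Let $Q_\ell$ be the fraction of components that are not within $\delta/2$ of a low minimizer. The main step is the following claim. If $|T/T_0-1|\le\epsilon_1$ on $[t,t')$, where $T_0=T(t)$, then
$$Q_\ell(t')\le\min\Big\{Q_\ell(t),\ \frac{e^{C/T_0}}{t'-t}\Big\}+L^{-28}.\tag{14}$$

Let $2\Lambda$ be the smallest gap between distinct values of local minima. For each low $m$ take an admissible $W_m$ that equals $h-\ell-\Lambda-\epsilon|x-m|$ on $\mathcal K$, apart from smoothing near $m$. For small $\epsilon$ and $\delta$, one has $W_m\le-\Lambda/2$ within $3\delta$ of $m$, and $W_m\ge\Lambda/2$ within $\delta$ of every high minimizer.

The associated functions $V_m$ therefore satisfy $\overline{\mathcal L}V_m\le1$ and $[V_m]=\tilde O(1+V_m)$ everywhere. Within $\delta$ of a high minimizer they satisfy $V_m\ge1$ and $\overline{\mathcal L}V_m\le-1$.

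Put $V=\min_mV_m$. At time $u\in[t,t']$ let $k=1+t'-u$ and $Z=\langle\min(V/k,1)\rangle$. A term with $V(y_i)\ge k$ cannot increase. Otherwise choose $m$ attaining the minimum. In one generation the term then increases by at most
$$\frac{\Delta V_m(y_i)+\eta V_m(y_i)/k}{k-\eta}.$$
Apply Lemma 2 with $\phi_i=V_m/(k-\eta)$ for these components and $\phi_i=0$ for the others. Here $\bar B=\tilde O(1)$. The resulting rate of increase is $(\overline{\mathcal L}V_m+V_m/k)/(k-\eta)$.

This rate is zero within $\delta/2$ of a low minimizer and nonpositive within $\delta$ of a high one. For the remaining fraction $L^{-30}$ it is at most $2/(k-\eta)$. Since $\int du/(k-\eta)=O(L)$, one obtains $Z(t')\le Z(t)+CL^{-29}$. Finally, $Z(t')\ge Q_\ell(t')-L^{-30}$, and $Z(t)$ is at most the minimum in (14). A union bound gives (14) for all $t,t'$.

By (H2), $a$ is an affine function of the $Q_\ell$, up to $o(1)$. Divide $[t_1,t_1+S']$ into epochs, each ending when $T$ has changed by the relative amount $\epsilon_1$. By (12), in a completed epoch some $Q_\ell$ changes by a constant. By (14), none increases by more than $o(1)$. Hence $\sum_\ell Q_\ell$ drops by a constant, and the number of epochs is bounded.

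One epoch thus has length at least $cS'$. Since $T\asymp L^{-1/2}$ here, (14) gives $Q_0\le2L^{-28}$ at its end. As long as $Q_0\le1/L$, one has $a=h''(0)+o(1)$, so (14) applies to whole blocks. There are at most $L^{10}$ of them, so $Q_0$ never reaches $1/L$. ∎

### C. Single Components

From now on only blocks in $[t_1+S',t_2]$ are considered. Probabilities refer to runs killed at $t_2$, or as soon as $r\asymp1$ or $|T/T_0-1|\le\epsilon_1$ fails. On the event of Lemma 6, the latter does not happen within two blocks of the time at which $T_0$ is read off. Put $\Theta=T_0\ln S$.

**Lemma 7.** *Fix $\epsilon>0$ and then a small $\delta>0$. Follow a component from a stopping time, at which it equals $x$, for at most two blocks.*

*(a) Let $m$ be a local minimizer and $x\in\mathcal K$. Put $Y=e^{M_m(x)/T_0}+Se^{h(m)/T_0}$. Then*
$$\mathrm E\int e^{h(y_i)/T_0}\mathbf 1_{\{y_i\in\mathcal K\}}\,dt\le Ye^{\epsilon/T_0}.$$
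*Let $I\subset\mathcal K$ be an interval containing $x$ and $[m-3\delta,m+3\delta]$, with $h=H$ at both ends. The component leaves $I$ with probability at most $Ye^{(\epsilon-H)/T_0}$.*

*(b) Let $I\ni0$ be $\mathbb R$ or a fixed bounded interval, with $M-h\le D$ on $I$. If $\Theta\ge D+2\epsilon$, then outside a negligible event the component leaves $I$ or comes within $2\delta$ of $0$ during one block.*

*Proof.* (a) Take an admissible $W$ within $\epsilon/4$ of $h$ on $\mathcal K$. Let $\delta$ be so small that $h\le h(m)+\epsilon/4$ within $3\delta$ of $m$. By (7), (13) and optional stopping,
$$\mathrm E\,V(\text{final position})+c\,\mathrm E\int w\,dt\le CYe^{\epsilon/(2T_0)}.$$
Outside $I$ one has $V\ge cT_0e^{(H-\epsilon/4)/T_0}$. Both claims follow.

(b) Let $\underline h(x)$ be the infimum of $h$ over the points of $I$ at or beyond $x$, as seen from $0$. This function is nondecreasing away from $0$, and $0\le h-\underline h\le D$. Approximate it from below, within $\epsilon/2$, by a smooth function with outward slope at least $c$ for $|x|\ge\delta$. If $I=\mathbb R$, let the approximation differ from $h$ by a constant for large $|x|$.

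Subtracting the approximation from $h$ gives an admissible $W$ with $0\le W\le D+\epsilon/2$ on $I$. By (13), the expected waiting time from any regular state is at most
$$e^{(D+\epsilon)/T_0}\le Se^{-\epsilon/T_0}\le S'/L^3 .$$
Apply Markov's inequality on $L^3/2$ successive subintervals. ∎

### D. Upper Bound

Divide the time after $t_1+S'$ into blocks, and take $\epsilon$ much smaller than $\theta(\beta-1)$. A *visit* means that a component comes within $2\delta$ of $0$.

If $\Theta\ge\sup(M-h)+2\epsilon$, every component makes a visit in the block, by Lemma 7(b) with $I=\mathbb R$. This includes the first block.

Otherwise choose a multiple $D$ of $\epsilon$ with $\Theta-3\epsilon\le D\le\Theta-2\epsilon$. Only finitely many $D$ occur. Put $H=D\Gamma/(\Gamma-1)$, and let $I$ be the connected component of $\{h<H\}$ that contains $0$. On $I$, definition (1) gives
$$M-h\le M(1-1/\Gamma)\le D.$$
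By Lemma 7(b), a component that made a visit in one block makes another in the next, unless it leaves $I$. By Lemma 7(a), leaving has probability at most
$$2Se^{(\epsilon-H)/T_0}\le S^{-1/(\Gamma-1)+C\epsilon/\theta}.$$

In a frozen run, a component with a visit in the last complete block ends in the well of $0$. Sum over components and blocks, apply Markov's inequality, and let $\epsilon\to0$. This gives
$$n_w\le NS^{-1/(\Gamma-1)}N^{o(1)}=N^{(\Gamma-\beta)/(\Gamma-1)+o(1)}.$$
For $\beta>\Gamma$ it follows that $n_w=0$. **This proves Theorem 1(b)** and the upper bound in (c).

### E. Lower Bound

Let $\beta<\Gamma$. After a reflection if necessary, let $m^*$ be the smallest positive maximizer in (1). It is a local minimizer of $h$. Put $H=M(m^*)$ and $D=H-h(m^*)$, so that $H/D=\Gamma/(\Gamma-1)$.

Let $I$ be the connected component of $\{h<H\}$ that contains $m^*$. Its left end $x_1$ is a local maximum, so $I$ is disjoint from the well of $0$. On $[0,x_1]$ one has $M-h<D$, since otherwise there would be a smaller maximizer. Choose $x_2\in(x_1,m^*)$ and $D'<D$ with $M-h\le D'$ on $[0,x_2]$.

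Take $\theta$ and $\epsilon$ small, with $10\epsilon<D-D'$, and set
$$n=\Big\lfloor\tfrac12NS^{1-(H+4\epsilon)/(D-4\epsilon)}\Big\rfloor=N^{(\Gamma-\beta)/(\Gamma-1)-O(\epsilon)} .$$
Choose $\nu$ so small that $N^{2\nu}<n$. Consider a block that starts with $D-4\epsilon\le\Theta\le D-3\epsilon$.

*At least $n$ components reach $x_2$.* Let $W=h+\epsilon x/x_2$ on $[0,x_2]$. Extend it smoothly so that $W'$ is eventually constant and $W'\ge\max(h',0)+c$ on $(-\infty,0]$. For $\phi(x)=\int_{-\infty}^xe^{W/T_0}$ one has
$$\mathcal L\phi-N^{-\nu}[\phi]\ge ce^{W/T_0}\quad\text{on }(-\infty,x_2].$$

Track the components that start the block within $\delta$ of $0$, and stop each one when it reaches $x_2$. Let $Z$ be the sum of their values of $\phi$, divided by $N$. The number $\bar B=e^{(H+2\epsilon)/T_0}$ bounds both $\phi$ and $[\phi]$ along these paths.

Suppose that fewer than $n$ components are stopped. By Lemma 6, at least $N/3$ unstopped ones are always within $\delta$ of $0$, where $W\ge-\epsilon$. By Lemma 2, the average of $Z$ over the block is at least
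$$cS'e^{-\epsilon/T_0}-N^{2\nu-1}\bar B .$$

On the other hand, the stopped components contribute at most $n\bar B/N$. For the unstopped ones, $\phi\le C$ on $(-\infty,0]$ and $\phi\le Ce^{(h+D'+\epsilon)/T_0}$ on $[0,x_2]$. By Lemma 7(a) and Markov's inequality, their average contribution is at most $L^8e^{(D'+4\epsilon)/T_0}$, except with probability $N^{-c}$.

Since $S\ge e^{(D-4\epsilon)/T_0}$, this last term is $o(S'e^{-\epsilon/T_0})$. Comparing the two estimates gives
$$n+N^{2\nu}\ge NSe^{-(H+4\epsilon)/T_0}\ge2n,$$
which is a contradiction.

*Most of them stay in $I$.* Let $I'\subset I$ be a compact interval that contains $x_2$ and a neighborhood of every local minimizer in $I$. Assume also $2\epsilon\le H-\max_{I'}h$. While $\Theta\le D-2\epsilon$, Lemma 7(a) with $m=m^*$ shows that a component starting in $I'$ leaves $I$ within one block with probability at most $2e^{-\epsilon/T_0}\le N^{-c}$.

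By (11), it ends that block in $I'$, except with a further probability $N^{-c}$. Iterate over the blocks and apply Markov's inequality to the first $n$ arrivals. Except with probability $N^{-c}$, at least $n/2$ of them stay in $I$ until $t_2$, or until $\Theta$ exceeds $D-2\epsilon$.

By a union bound, w.h.p. both conclusions hold for all blocks of the stated kind. Take the block containing the last time before $t_2$ at which $T\ln S\ge D-3.5\epsilon$. It is of this kind, and $\Theta$ does not exceed $D-2\epsilon$ between it and $t_2$. Hence $n_w\ge n/2$ in a frozen run. Letting $\epsilon\to0$ **completes the proof of Theorem 1(c).** ∎

## VII. CONCLUSION AND OUTLOOK

Under (H1)–(H3), (2) and (3), the self-adaptive ES cools itself geometrically, and global convergence sets in at $\tau=N^{-\Gamma/2}$. The minimal population size observed in [4] is therefore not an obstacle in high dimension once $\tau$ may be chosen freely. A constant population suffices, and the landscape need not guide the search towards the optimum. Below the threshold, the trade-off between robustness and efficiency takes an exact form: a budget of $N^{\beta+o(1)}$ evaluations leaves a fraction $N^{-(\beta-1)/(\Gamma-1)+o(1)}$ of the components in wrong wells.

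The results are asymptotic, and $\Gamma$ can be large. They do not recommend small populations in practice on the standard Rastrigin function. The cases $\beta=\Gamma$ and $\beta=1$ (the default scaling) are not covered, nor are populations of order $\sqrt N$ and larger. Interacting components and cumulative step-size adaptation are natural next questions.

## APPENDIX A: ONE-GENERATION ESTIMATES

### A. Proof of Lemma 1

*Expansions.* Put $\mathbf x_l=\tilde\sigma_l\mathbf z_l$ and $F_l=f(\mathbf y+\mathbf x_l)-f(\mathbf y)$. Let $G=\|\nabla f(\mathbf y)\|$, and let $\xi_l$ be the coordinate of $\mathbf z_l$ along $\nabla f(\mathbf y)$. By (4), both $\sigma$ and $\sigma/\gamma$ are $\tilde O(\varepsilon_N)$. Also $\tau\le N^{-1/2}\le\varepsilon_N$.

The first-order Taylor remainder of $f$ at displacement $\sigma\mathbf z_l$ is a sum of independent terms bounded by $C\sigma^2z_{l,i}^2$. Outside a negligible event it is within $\tilde O(\sigma^2\sqrt N)$ of its mean $F_0$. Replacing $\sigma$ by $\tilde\sigma_l$ changes it by $\tilde O(\tau\sigma^2N)$. The derivatives are expanded in the same way, which gives
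$$F_l=F_0+\sigma G\big(\xi_l+\tilde O(\varepsilon_N)\big),\tag{A.1}$$
$$\partial F_l/\partial\xi_l=\sigma G\big(1+\tilde O(\varepsilon_N)\big),\tag{A.2}$$
$$\tau^{-1}\partial F_l/\partial\zeta_l=\sigma G\big(\xi_l+\tilde O(\varepsilon_N)\big)+\sigma^2N\big(a+\tilde O(\varepsilon_N)\big).\tag{A.3}$$
Estimate (A.2) holds whenever $\|\mathbf z_l\|\le2\sqrt N$ and $|\zeta_l|\le L$. Hence, for every interval $J$,
$$\Pr(F_l\in J)\le C|J|/(\sigma G)+\text{negligible}.\tag{A.4}$$

*Selection.* Let $P(F_1)$ be the probability that offspring 1 is selected, given $F_1$. Given $\tilde\sigma_l$, the density of $h(y_i+x_{l,i})$ has only inverse square-root singularities, by (H2). Its $L^{3/2}$-norm is at most $C(1+1/\tilde\sigma_l)$. By Young's inequality, a convolution of three such densities is bounded and continuous.

Thus $P$ is continuously differentiable, and the weight $\Omega:=-(\lambda/\mu)P'(F_1)$ satisfies $0\le\Omega\le N^C$. Negligible events can therefore be ignored in expectations containing $\Omega$.

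By (A.1), ranking by $F$ and ranking by $\xi$ treat offspring 1 differently only if $\xi_1$ is within $\tilde O(\varepsilon_N)$ of the $\mu$-th smallest other $\xi_l$. This has probability $\tilde O(\varepsilon_N)$, so
$$\tfrac\lambda\mu\mathrm E[\xi_1P(F_1)]=-\bar c+\tilde O(\varepsilon_N),\qquad \tfrac\lambda\mu\mathrm E[(\xi_1^2-1)P(F_1)]=\bar e+\tilde O(\varepsilon_N).$$
Gaussian integration by parts in $\xi_1$ and (A.2) turn these into
$$\sigma G\,\mathrm E\,\Omega=\bar c+\tilde O(\varepsilon_N),\qquad \sigma G\,\mathrm E[\Omega\xi_1]=-\bar e+\tilde O(\varepsilon_N).\tag{A.5}$$

*First moment of $\Delta y_i$.* Integration by parts in $z_{1,i}$ gives
$$\mathrm E\,\Delta y_i=-\mathrm E\big[\Omega\,\tilde\sigma_1^2\,h'(y_i+x_{1,i})\big].$$
Since $\bar c\sigma/G=\eta r$, the first formula in (5) follows from (A.5).

*Step bounds.* For a vector $\mathbf v$, truncate each $\mathbf v^T\mathbf x_l$ at $\pm\sigma\|\mathbf v\|L$. Resampling one offspring exchanges at most one selected individual. It therefore changes the recombined value by at most $2\sigma\|\mathbf v\|L/\mu$. McDiarmid's inequality gives, outside a negligible event,
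$$|\mathbf v^T(\Delta\mathbf y-\mathrm E\,\Delta\mathbf y)|\le Cs\sqrt\eta L^2\|\mathbf v\|.\tag{A.6}$$
This implies the bound on $\|\Delta\mathbf y\|_\infty$. The bound on $\Delta\ln s$ follows from $|\zeta_l|\le L$.

*Second moment of $\Delta y_i$.* Omitting component $i$ changes each $F_l$ by $\tilde O(\sigma s)$. The selected set changes only if some $F_l$ lies that close to the $\mu$-th smallest of the others. By (A.4), this has probability $\tilde O(\lambda s/G)=\tilde O(\varepsilon_N)$.

Given the $\zeta_l$ and all other components, the step obtained from this modified selection is centered normal with variance $\eta s^2(1+\tilde O(\tau))$. Together with the step bound, this proves (5).

*Mutation strength.* Let bars denote means over the selected offspring. Then
$$\Delta\ln s=\tau\bar\zeta+\tfrac{\tau^2}2\big(\overline{\zeta^2}-\bar\zeta^2\big)+\tilde O(\tau^3).$$
Integration by parts in $\zeta_1$, with (A.3) and (A.5), gives
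$$\mathrm E\,\bar\zeta=\tau\big(\bar e-\mu ra+\tilde O(\mu\varepsilon_N)\big).$$
For constant $(\mu,\lambda)$, the selected set agrees w.h.p. with the one chosen by the $\xi_l$, which is independent of the $\zeta_l$. Hence $\mathrm E\,\overline{\zeta^2}\to1$ and $\mathrm E\,\bar\zeta^2\to1/\mu$. For $\mu\to\infty$, both expectations are at most $\lambda/\mu=o(\mu)$. Since $\eta/S=\mu\tau^2$, (6) follows in both cases. ∎

### B. Proof of Lemma 2

Let $\Xi=\sum_i\big(\Delta\phi_i(y_i)-\eta\mathcal L\phi_i(y_i)\big)$ and $\mathbf B=(B_i)$. By (A.6), the linear Taylor terms sum to their mean up to $\tilde O(\sqrt\eta\|\mathbf B\|_2)$.

For the remainders, fix the $\zeta_l$ and an arbitrary set of $\mu$ offspring. The remainders at their mean displacement are independent over $i$. After truncation at the step bound they are $\tilde O(\eta B_i)$, with means $\frac12\eta s^2\phi_i''+\tilde O(\eta\varepsilon_NB_i)$. Hoeffding's inequality and a union bound over at most $2^\lambda$ sets bound the deviation of their sum by $\tilde O(\eta\sqrt\lambda\|\mathbf B\|_2)$. Note that $\eta\lambda\le1$.

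Outside a negligible event one thus has $\Xi=\Xi'+\tilde O(\eta\varepsilon_N\|\mathbf B\|_1)$, where $\Xi'$ is $\Xi$ truncated at a level $\tilde O(\sqrt\eta\|\mathbf B\|_2)$. By (7), also $\mathrm E\,\Xi'=\tilde O(\eta\varepsilon_N\|\mathbf B\|_1)$.

The exponential supermartingale of Azuma and Hoeffding gives, outside a negligible event and at all times,
$$\Big|\sum(\Xi'-\mathrm E\,\Xi')\Big|\le k\,\tilde O(1)\int\|\mathbf B\|_2^2\,dt+L^2/k .$$
Use $\|\mathbf B\|_2^2\le\bar B\|\mathbf B\|_1$ and take $k=N^{-3\nu/2}/\bar B$. ∎

## APPENDIX B: REMAINING PROOFS

### A. Proof of Lemma 4(c)

First consider a weakly continuous probability solution of
$$\partial_t\pi=r(t)(h'\pi)'+\tfrac{s^2}2\pi'',\tag{B.1}$$
with constant $s\in[s_0,s_1]$, measurable $0\le r(t)\le C$, and second moments at most $C$. The superposition principle [18] states that such a solution, whose coefficients are integrable, consists of the marginals of a solution of the associated martingale problem. Hence $\pi_t$ is the law of the diffusion $dX=-r(t)h'(X)\,dt+s\,dB$.

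Approximate it by the Euler scheme
$$X_{j+1}=X_j-\rho_jh'(X_j)+s\sqrt\delta\,Z_j,$$
where $\delta$ is the step length, $\rho_j$ is the integral of $r$ over the step, and the $Z_j$ are independent standard normal. Let $\mathcal N_j=\exp(2\,\mathrm{entropy}(X_j))/(2\pi e)$ be the entropy power.

Entropy power is at most the variance and is superadditive for independent summands [19]. For small $\delta$, the map $x\mapsto x-\rho_jh'(x)$ is a diffeomorphism. Therefore $\mathcal N_j\le C$ and
$$\mathcal N_{j+1}\ge\mathcal N_j\exp\big(2\,\mathrm E\ln(1-\rho_jh''(X_j))\big)+s^2\delta .$$
This shows first that $\mathcal N\ge c$ at time one. It shows next that
$$\ln\mathcal N_{j+1}-\ln\mathcal N_j\ge-2\rho_j\mathrm E\,h''(X_j)+c\delta-O(\delta^2).$$
Summing and letting $\delta\to0$ gives $\int_0^tr\,\mathrm E\,h''(X)\ge ct-C$. Choose $t_*$ so that this is at least $2$.

There are now finitely many test functions in $C_c^\infty$ and a tolerance with the following property. Any path of measures with the above bounds that satisfies (B.1) against these functions, within the tolerance, has $\int_0^{t_*}r\langle h''\rangle\ge1$.

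Otherwise, take counterexamples for ever more test functions and vanishing tolerance. By the moment bound, the Arzelà–Ascoli theorem and weak-* compactness for $r$, a subsequence converges to an exact solution whose integral is at most $1$. This is a contradiction. Applying (8), (9) and Lemma 3(a) to the empirical measure of the components proves the claim. ∎

### B. The Progress Coefficients

Bounding the selected squares by the sum of all $\lambda$ squares gives $|\bar e|\le R_0$ and $\bar c\le\sqrt{R_0}$. Choosing the better member of each of $\mu$ disjoint pairs gives $\bar c\ge1/\sqrt\pi$.

The mean of the $\mu$ smallest normal variates is $\mu^{-1/2}$-Lipschitz, so its variance is at most $1/\mu$. Given $\xi_{\mu+1;\lambda}$, these variates are, in random order, independent truncated normals with variance at most one. Hence $\bar e\le\bar c^2+1/\mu$, and
$$\mu\kappa\ge(2\mu-1)/\pi-1/2-1/(2\mu).$$
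This gives $\kappa\ge1/10$ for $\mu\ge2$. For $\mu=1$, the variance bound gives $\bar e\le\bar c^2$ directly, so $\kappa\ge1/\pi$.

### C. Proof of Corollary 1

A degenerate critical point requires $\tan\alpha x=\alpha x$ and $A\alpha^2=-2/\cos\alpha x$. This excludes only a discrete set of values of $A\alpha^2$.

For $x>0$, the derivative $h'$ can be negative only in the second half of a period, where it is convex. So it is negative exactly on intervals $(b_j,m_j)$, with at most one in each period. Since $h'(x+2\pi/\alpha)=h'(x)+4\pi/\alpha$, a shift by one period maps each such interval into the preceding one.

It follows that the values $h(m_j)$ increase strictly and the depths $h(b_j)-h(m_j)$ decrease. Together with the symmetry of $h$, this gives (H2). It also shows that the maximum in (1) equals $h(b_1)/h(m_1)$. ∎
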